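\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assume}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}
\title{Power-Law Tails for the Training Time of\\ Balanced Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Lin and Zhang~\cite{clz} showed that a balanced deep linear network with a one-neuron layer reaches the global minimizer from almost every starting point, eventually at a linear rate. We determine how far this guarantee can be made quantitative. Let $N\ge3$ be the depth, $d_x,d_y$ the input and output dimensions, $r$ the smallest width, and $T$ the time gradient flow needs to reach a fixed accuracy. For every $r$, and for inputs that need not be whitened, we prove that random balanced initialization gives
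\[
\PP(T>t)=\Omega\big(t^{-(d_x+d_y-2r)/(N-2)}\big).
\]
The exponent does not depend on the data. In the setting of~\cite{clz} it is exact, and we compute the leading constant. There the expected training time is infinite if and only if $N\ge d_x+d_y$. We also find the worst-case training time in terms of the convergence indicator of~\cite{clz}. For general $r$ and full-rank targets, we prove a matching upper bound on compact sets of initializations that reach the last loss plateau or pass below it.
\end{abstract}

\section{Introduction}
Deep linear networks are among the few deep models whose training can be followed far from a minimizer. Non-local results usually have two parts: the bad initializations form a null set, and every other trajectory eventually converges at a linear rate. Such results do not say how long training takes, because their constants deteriorate near the null set.

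\textbf{Upper bounds on the training time.}
Arora et al.~\cite{acgh} proved linear convergence from nearly balanced initializations with a deficiency margin. For balanced networks with a one-neuron layer and whitened data, Eftekhari~\cite{eft} obtained linear rates on an explicit region. Elkabetz and Cohen~\cite{ec} treated scalar outputs and small balanced initializations, with a time bound that depends on the initial angle to the target. Chen, Lin and Zhang~\cite{clz} covered every balanced initialization of a network with a one-neuron layer. They showed that the flow reaches the global minimizer exactly when one number $\delta$, computed from the initial singular vectors, is nonzero. They divided the trajectory into three stages, bounded the length of the first by a power of $1/\delta$, and left the length of the second open.

\textbf{Lower bounds on the training time.}
Shamir~\cite{shamir} and Hu et al.~\cite{hxp} showed that the typical training time of narrow networks can be exponential in the depth. Starting all layers at a small scale $\lambda$ produces a plateau of length about $\lambda^{-(N-2)}$; see~\cite{jacot,wkt}, and~\cite{rd} for nonlinear networks. He et al.~\cite{htw} observed that a trajectory starting far from the origin can be drawn to it and slowed down.

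In this work the network, the data and the law of the initialization are all fixed, and we study the \textbf{distribution of the training time}. We know of no earlier determination of its tail.

\subsection{Our Contributions}
Write $\kappa=d_x+d_y-2r$ and $\alpha=\kappa/(N-2)$.
\begin{itemize}
\item \textbf{Exact results for a one-neuron layer.}
In the setting of~\cite{clz}, the worst-case training time is $\Theta(\delta^{-(N-2)/2})$ (Theorem~\ref{thm:worst}). For uniformly random singular vectors, $t^\alpha\,\PP(T>t)$ converges to an explicit positive constant (Theorem~\ref{thm:exact}).

\item \textbf{A lower bound for every width.}
We prove $\PP(T>t)=\Omega(t^{-\alpha})$ without the one-neuron and whitening assumptions (Theorem~\ref{thm:lower}). A guarantee with failure probability $p$ must therefore allow time $\Omega(p^{-1/\alpha})$, and the expected excess loss decays at best like $t^{-\alpha}$. The expected training time is infinite whenever $N\ge\kappa+2$.

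\item \textbf{Sharpness.}
For full-rank targets we prove the matching bound $O(t^{-\alpha})$ on compact subsets of an open set $\G$, which contains the initializations used in the lower bound (Theorem~\ref{thm:upper}). For $r=1$, $\G$ consists of all nonzero balanced initializations. For $r\ge2$ we prove no upper bound outside $\G$.
\end{itemize}

\subsection{Additional Related Work}
\textbf{Landscape and convergence.}
The critical points were described by Baldi and Hornik~\cite{bh}. Achour et al.~\cite{amg} classified the non-strict saddles and observed long plateaus near them. Bah et al.~\cite{bah} proved that the flow converges, and that in the balanced case it is a Riemannian gradient flow.

\textbf{Techniques.}
Explicit solutions along aligned directions go back to Saxe et al.~\cite{saxe}. Keeping the leading homogeneous term near a saddle and rescaling time is used in~\cite{jacot,bsj}. Solving a Rayleigh quotient flow by a matrix exponential is classical~\cite{hm}. Our main step is a volume computation, in the spirit of Rantzer's density functions~\cite{rantzer}: near a plateau the flow preserves a homogeneous measure to leading order. We combine it with Fenichel's theorem~\cite{fen} to handle $r\ge2$.

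\subsection{Organization}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:one} treats a one-neuron layer with whitened data. Section~\ref{sec:all} treats general widths and data and gives examples. Section~\ref{sec:con} concludes. The appendices contain the quoted results and the deferred proofs.

\section{Preliminaries}\label{sec:pre}
Let $W_j\in\R^{d_j\times d_{j-1}}$ for $j\in[N]$, with $d_0=d_x$, $d_N=d_y$ and $r=\min_{0\le j\le N}d_j$. We run gradient flow on $(W_1,\dots,W_N)$ for the loss
\[
\ell(W)=\tfrac12\norm{WX-Y}_F^2,\qquad W=W_N\cdots W_1 .
\]
Put $\Sigma=XX^\top$, $Z=YX^\top$ and $E(W)=-\nabla\ell(W)=Z-W\Sigma$.

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$. The manifold of $d_y\times d_x$ matrices of rank $k$ is $\M_k$, and $\vol$ is the Euclidean volume on $\M_r$. The positive constants $c,C$, and those hidden in $O,\Omega,\Theta$, may depend on the network, the data, the accuracy, and the law or set of initializations under discussion.

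\begin{assume}\label{ass}
The following conditions hold throughout.
\begin{itemize}
\item Data: $\Sigma$ is invertible.
\item Target: $Z\Sigma^{-1/2}$ has the SVD $\sum_{i=1}^d s_iu_iv_i^\top$ with $s_1>\dots>s_d>0$ and $d\ge r$. We set $s_{d+1}=0$.
\item Network: $N\ge3$ and $\kappa=d_x+d_y-2r\ge1$.
\item Initialization: $W_jW_j^\top=W_{j+1}^\top W_{j+1}$ for $j\in[N-1]$, and $W(0)\in\M_r$.
\end{itemize}
\end{assume}

By~\cite[Theorem 1]{ach}, the product follows the induced flow
\begin{equation}\label{eq:flow}
\dot W=\sum_{j=1}^N(WW^\top)^{\frac{N-j}{N}}E(W)(W^\top W)^{\frac{j-1}{N}},
\end{equation}
which we denote by $\phi_t$. Every matrix in $\M_r$ has a balanced factorization, so a random balanced initialization is specified by a law on $\M_r$.

For $I\subset[d]$ let $Z_I=\sum_{i\in I}s_iu_iv_i^\top\Sigma^{-1/2}$, and write $Z_k=Z_{[k]}$ and $Z_0=0$. The matrix $Z_k$ minimizes $\ell$ among matrices of rank at most $k$. Thus $Z_r$ is the global minimizer, and we call $Z_{r-1}$ the \emph{last plateau}. Fix $0<\varepsilon<s_r^2/2=\ell(Z_{r-1})-\ell(Z_r)$. The \emph{training time} is
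\[
T=\inf\{t\ge0:\ \ell(W(t))\le\ell(Z_r)+\varepsilon\}.
\]

\begin{prop}\label{prop:base}
The induced flow has the following properties.
\begin{itemize}
\item[1)] Its equilibria in $\M_k$, $k\le r$, are the $Z_I$ with $|I|=k$. They are hyperbolic for the flow on $\M_k$. The point $Z_k$ is a sink, and each of the others has an unstable direction.
\item[2)] For every small $\varrho>0$ there is $c>0$ such that any trajectory in $\M_r$ starting close enough to $Z_{r-1}$ behaves in one of two ways. Either it stays at distance less than $\varrho$ from $Z_{r-1}$ and converges to it, or it reaches distance $\varrho$, and from then on $\ell\le\ell(Z_{r-1})-c$.
\end{itemize}
\end{prop}

\section{Training Time with a One-neuron Layer}\label{sec:one}
In this section $r=1$ and $\Sigma=I$, as in~\cite{clz}. Write $W=s\,uv^\top$ with $s>0$ and $\xi=(u,v)\in S$, where $S$ is the product of the unit spheres of $\R^{d_y}$ and $\R^{d_x}$. Note that $\dim S=\kappa$. We fix $s(0)$ and regard $T$ as a function of the initial $\xi$. Define
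\[
\rho(\xi)=u^\top Zv,\qquad a_1=u_1^\top u,\qquad b_1=v_1^\top v,\qquad \delta(\xi)=|a_1+b_1| .
\]
By~\cite[Theorem 3.8]{clz}, $W(t)\to Z_1$ if and only if $\delta>0$ initially.

\subsection{Solution of the Flow}
In the time $d\tau=s^{1-2/N}dt$, the equations for $u,v,s$ in~\cite[Section 2]{clz} read
\[
\frac{d\xi}{d\tau}=\nabla\rho(\xi)=\big((I-uu^\top)Zv,\ (I-vv^\top)Z^\top u\big),\qquad \frac{ds}{d\tau}=Ns(\rho-s).
\]
Let $\psi_\tau$ be the flow of $\nabla\rho$ on $S$. Let $H(x,y)=(Zy,Z^\top x)$, a symmetric operator whose nonzero eigenvalues are $\pm s_i$. The two components $x,y$ of $e^{\tau H}\xi$ have a common norm $g_\xi(\tau)$, because both squared norms have derivative $2x^\top Zy$. Put $\beta=(N-2)/N$. Differentiation verifies that $\psi_\tau\xi=e^{\tau H}\xi/g_\xi(\tau)$, that $(\log g_\xi)'=\rho(\psi_\tau\xi)$, and that
\begin{equation}\label{eq:sol}
\frac1{s(\tau)}=g_\xi(\tau)^{-N}\Big(\frac1{s(0)}+N\int_0^\tau g_\xi^N\Big),\qquad t(\tau)=\int_0^\tau s^{-\beta}.
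\end{equation}
Since $\rho$ increases along $\psi$, the function $\log g_\xi$ is convex. The spectrum of $H$ gives
\begin{equation}\label{eq:glow}
g_\xi(\tau)\ge\max\{e^{-s_1\tau},\ \tfrac12\delta e^{s_1\tau}\},\qquad \tau\ge0 .
\end{equation}
The function $\rho$ is linear in each of $u$ and $v$, so its Laplacian on $S$ is
\begin{equation}\label{eq:lap}
\Delta\rho=-\kappa\rho .
\end{equation}
By Liouville's formula, the Jacobian of $\psi_\tau$ at $\xi$ is therefore $g_\xi(\tau)^{-\kappa}$. This identity is the reason why the tail exponent does not depend on the target.

For $\delta>0$, let $\theta$ be the first minimizer of $g_\xi$ on $[0,\infty)$, and put
\[
m=g_\xi(\theta),\qquad D=\frac1{s(0)}+N\int_0^\theta g_\xi^N,\qquad \Lambda=\log\frac4\delta .
\]

\begin{lemma}\label{lem:up}
If $\delta>0$, then $T\le D^\beta\int_0^\infty g_\xi^{-(N-2)}+C\Lambda^2$.
\end{lemma}

We index the slow trajectories by the point where $\rho$ changes sign. Let $\Gamma=\{\zeta\in S:\rho(\zeta)=0,\ \nabla\rho(\zeta)\ne0\}$. Every $\xi$ with $\rho(\xi)<0$ and $\delta>0$ equals $\psi_{-\theta}\zeta$ for a unique $\zeta\in\Gamma$, with $\theta$ as above. Then
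\[
m=1/g_\zeta(-\theta),\qquad g_\xi(\tau)=m\,g_\zeta(\tau-\theta).
\]
Define
\[
J(\zeta)=\int_{-\infty}^{\infty}g_\zeta^{-(N-2)},\qquad \widetilde T=D^\beta m^{-(N-2)}J(\zeta),\qquad D_\infty=\frac1{s(0)}+\frac1{s_1}.
\]
Lemma~\ref{lem:up} gives $T\le\widetilde T+C\Lambda^2$. Call $\zeta$ \emph{generic} if $a_1+b_1\ne0$ and $a_1-b_1\ne0$. These conditions are invariant under $\psi$ and hold almost everywhere on $S$, so they hold almost everywhere on $\Gamma$.

\begin{lemma}\label{lem:asym}
Fix a generic $\zeta\in\Gamma$ and let $\xi=\psi_{-\theta}\zeta$. As $\theta\to\infty$, both $me^{s_1\theta}$ and $\delta(\xi)e^{2s_1\theta}$ have positive finite limits, and
\[
T\sim\widetilde T\sim D_\infty^\beta J(\zeta)\,m^{-(N-2)} .
\]
\end{lemma}

\subsection{Worst-case Training Time}
\begin{thm}\label{thm:worst}
As $\delta\to0$, we have $\sup\{T(\xi):\delta(\xi)=\delta\}=\Theta(\delta^{-(N-2)/2})$.
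\end{thm}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:asym}, since $\delta(\psi_{-\theta}\zeta)$ takes every small positive value.

For the upper bound let $\delta\le1/2$. Eq.~\eqref{eq:glow} and $m\le1$ give $\theta\le\Lambda/s_1$. Suppose first that $m\le\delta^{1/4}$. Convexity gives $g_\xi(\tau)\le m^{\tau/\theta}$ on $[0,\theta]$, so $D\le1/s(0)+\theta/\log(1/m)\le C$. By Eq.~\eqref{eq:glow}, $\int_0^\infty g_\xi^{-(N-2)}\le C\delta^{-(N-2)/2}$. If instead $m>\delta^{1/4}$, then $D\le C\Lambda$ and $\int_0^\infty g_\xi^{-(N-2)}\le C\Lambda\delta^{-(N-2)/4}$. In both cases Lemma~\ref{lem:up} gives the claim.
\end{proof}

\begin{remark}
The first two stages in~\cite{clz} end at $t_1=\inf\{t:a_1b_1\ge0\}$ and $t_2=\inf\{t:\rho\ge s\}$. On the family in Lemma~\ref{lem:asym}, both $a_1b_1$ and $\rho$ are negative until $\tau=\theta-O(1)$. By Eq.~\eqref{eq:sol}, $t_1$ and $t_2$ are then $\Omega(\delta^{-(N-2)/2})$.

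The upper bound on $t_1$ in~\cite[Theorem 4.5]{clz} has exponent $(s_1+\max\{s_1,s(0)\})(N-2)$. It should be divided by $s_1$, because a factor $s_1$ is missing from the equation for $b_1/a_1$ in its proof. The corrected exponent is at least $2(N-2)$. Theorem~\ref{thm:worst} gives the optimal exponent $(N-2)/2$, for the whole training time.
\end{remark}

\subsection{Exact Tail under Random Initialization}
\begin{thm}\label{thm:exact}
Let $u(0)$ and $v(0)$ be independent and uniform on their spheres. Let $A$ be the area measure of $\Gamma$ divided by the volume of $S$. Then
\[
\lim_{t\to\infty}t^{\alpha}\,\PP(T>t)=\frac1{\kappa s_1}\Big(\frac1{s(0)}+\frac1{s_1}\Big)^{\kappa/N}\int_\Gamma\norm{H\zeta}J(\zeta)^\alpha\,dA(\zeta)\in(0,\infty).
\]
In particular, for $p>0$ the moment $\mathbb E\,T^p$ is finite if and only if $p<\frac{d_x+d_y-2}{N-2}$.
\end{thm}
\begin{proof}
\textbf{Step 1: change of variables.}
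On $\Gamma$ we have $\nabla\rho=H\zeta$. Put $\omega=\norm{H\zeta}\le\sqrt2s_1$. The Jacobian of $\psi_{-\theta}$ at $\zeta$ is $m^\kappa$. Hence, for $F=T$ or $F=\widetilde T$,
\[
t^\alpha\,\PP(\rho<0,\ F>t)=\int_\Gamma\omega\, Q_F(t,\zeta)\,dA(\zeta),\qquad Q_F(t,\zeta)=t^\alpha\int_0^\infty\mathbf 1\{F>t\}\,m^\kappa\,d\theta .
\]
For generic $\zeta$, $F$ is bounded on bounded ranges of $\theta$. By Lemma~\ref{lem:asym}, the event $F>t$ lies between two events of the form $m^{N-2}<(1+o(1))D_\infty^\beta J/t$. Since $me^{s_1\theta}$ converges,
\begin{equation}\label{eq:pointwise}
\lim_{t\to\infty}Q_F(t,\zeta)=\frac{(D_\infty^\beta J(\zeta))^\alpha}{\kappa s_1}.
\end{equation}
As $\alpha\beta=\kappa/N$, Fatou's lemma with $F=T$ gives the required lower limit.

\textbf{Step 2: domination.}
Write $g_\zeta(\tau)^2=\sum_jw_je^{2\mu_j\tau}$, where the $\mu_j$ are the eigenvalues of $H$ and $w_j\ge0$. We have
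\[
\sum_j w_j=1,\qquad \sum_j w_j\mu_j=0,\qquad \sum_j w_j\mu_j^2=\omega^2/2 .
\]
So the positive eigenvalues carry weight at least $\omega^2/(4s_1^2)$, and so do the negative ones. Therefore $g_\zeta(\tau)\ge\max\{1,\ \omega e^{s_d|\tau|}/(2s_1)\}$.

Put $L=(2/s_d)\log(2s_1/\omega)\ge c$. Then $\log g_\zeta(\pm L)\ge s_dL/2$, and convexity gives $|(\log g_\zeta)'|\ge s_d/2$ outside $[-L,L]$. It follows that
\[
J\le CL,\qquad D\le CL,\qquad \int_0^\infty\mathbf 1\{m\le x\}\,m^\kappa\,d\theta\le CLx^\kappa\quad(x>0).
\]
Thus $\widetilde T>t$ forces $m^{N-2}\le CL^2/t$, and $Q_{\widetilde T}\le CL^{2\alpha+1}$. The function $\omega L^{2\alpha+1}$ is bounded. The hypersurface $\Gamma$ has finite area, being bounded and semialgebraic. By dominated convergence and Eq.~\eqref{eq:pointwise}, $t^\alpha\PP(\rho<0,\widetilde T>t)$ tends to the stated constant, which is finite.

\textbf{Step 3: the logarithmic term.}
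Since $\kappa\ge1$, one of the independent variables $a_1,b_1$ has a density bounded by $C(1-x^2)^{-1/2}$. Hence $\PP(\delta<x)\le C\sqrt x$, and $\PP(\Lambda>t^{1/3})=o(t^{-\alpha})$. If $\rho(\xi)\ge0$, then $\theta=0$ and $g_\xi\ge1$ on $[0,\infty)$, so Lemma~\ref{lem:up} and Eq.~\eqref{eq:glow} give $T\le C\Lambda^2$. Consequently
\[
\PP(T>t)\le\PP(\rho<0,\ \widetilde T>t-Ct^{2/3})+o(t^{-\alpha}),
\]
and Step 2 gives the upper limit.
\end{proof}

\section{Training Time for All Widths}\label{sec:all}
We now allow any $r$ and $\Sigma$ satisfying Assumption~\ref{ass}.

\begin{thm}[Lower bound]\label{thm:lower}
(I) Every neighborhood of $Z_{r-1}$ contains a compact set $\K_0\subset\M_r$ such that
\[
\vol\{W(0)\in\K_0:\ T>t\}=\Omega(t^{-\alpha}).
\]
Hence $\PP(T>t)=\Omega(t^{-\alpha})$ whenever $W(0)$ has a density that is bounded away from zero on each compact subset of $\M_r$.

(II) If $\Sigma=I$, then $\PP(T>t)=\Omega(t^{-\alpha})$ for every law on $\M_r$ that is invariant under left and right multiplication by orthogonal matrices.
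\end{thm}

Part (I) covers the balanced factorization of a Gaussian matrix of any variance~\cite{acgh}, truncated to rank $r$ if necessary. Part (II) also covers fixed singular values with Haar singular vectors.

For the upper bound, define
\[
\G=\{W(0)\in\M_r:\ W(t)\to Z_{r-1},\ \text{or}\ \ell(W(t))<\ell(Z_{r-1})\ \text{for some}\ t\}.
\]
By 2) in Proposition~\ref{prop:base}, $\G$ contains all points of $\M_r$ near $Z_{r-1}$. Hence it is open, and we may take $\K_0\subset\G$. If $r=1$, then $\G=\M_1$, because every nonzero equilibrium has loss below $\ell(0)$.

\begin{thm}[Matching upper bound]\label{thm:upper}
Suppose $d=\min\{d_x,d_y\}$. For every compact $\K\subset\G$,
\[
\vol\{W(0)\in\K:\ T>t\}=O(t^{-\alpha}).
\]
If also $\K\supset\K_0$, this volume is $\Theta(t^{-\alpha})$.
\end{thm}

In this case $T<\infty$ almost everywhere on $\K_0$, so the lower bound comes from trajectories that do finish training.

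\subsection{Dynamics near the Last Plateau}
Let $R=E(Z_{r-1})=\sum_{i\ge r}s_iu_iv_i^\top\Sigma^{1/2}$. It has rank $d-r+1$, and $Z_{r-1}^\top R=0$, $RZ_{r-1}^\top=0$. From now on $S$ is the set of pairs $\xi=(u,v)$ of unit vectors, with $u$ orthogonal to the column space of $Z_{r-1}$ and $v$ orthogonal to its row space. Put $\rho(\xi)=u^\top Rv$. Again $\dim S=\kappa$, and Eq.~\eqref{eq:lap} holds. The critical values of $\rho$ are the nonzero singular values of $R$, their negatives, and possibly $0$.

Separating the smallest singular value, we write $W\in\M_r$ near $Z_{r-1}$ as
\begin{equation}\label{eq:coord}
W=B+\lambda^N\tilde u\tilde v^\top,\qquad \tilde u=O_1u,\quad \tilde v=O_2v,\quad B\in\M_{r-1},\quad\lambda>0 .
\end{equation}
Here $O_1$ and $O_2$ are orthogonal matrices carrying the column and row spaces of $Z_{r-1}$ to those of $B$. They are chosen as smooth functions of these spaces, equal to the identity at $Z_{r-1}$. Let $z$ be a chart for $B$ centered at $Z_{r-1}$. Then $(z,\lambda,\xi)$ are smooth coordinates, up to the identification of $\xi$ with $-\xi$. For $r=1$ the variable $z$ is absent.

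\begin{lemma}\label{lem:red}
In these coordinates, Eq.~\eqref{eq:flow} extends smoothly across $\lambda=0$. For every small $\lambda_*>0$ the following hold.
\begin{itemize}
\item[1)] There is an invariant $C^1$ graph $z=h(\lambda,\xi)=O(\lambda^N)$. On its part $0<\lambda\le\lambda_*$, in the time $d\tau=\lambda^{N-2}dt$,
\begin{equation}\label{eq:red}
\frac{d\lambda}{d\tau}=\lambda(\rho+\lambda e_1),\qquad\frac{d\xi}{d\tau}=\nabla\rho+\lambda e_2,
\end{equation}
where $e_1,e_2$ are $C^1$ on $[0,\lambda_*]\times S$.
\item[2)] There are a neighborhood $\U$ of $\{z=h,\ |\lambda|\le\lambda_*\}$ and a $C^1$ submersion $\pi:\U\to\R\times S$ with $\pi(h(\lambda,\xi),\lambda,\xi)=(\lambda,\xi)$. For $p=(z,\lambda,\xi)\in\U$, call the solution on the graph starting over $\pi(p)$ the \emph{shadow} of $p$. As long as the shadow has $|\lambda|\le\lambda_*$, the solution from $p$ is within $Ce^{-ct}\norm{z-h(\lambda,\xi)}$ of it.
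\item[3)] If $\Sigma=I$, then $h=0$ and $e_2=0$. Moreover $\pi(z,\lambda,\xi)=(\lambda,\xi)$ whenever $B$ has the form $\sum_{i<r}\sigma_iu_iv_i^\top$.
\end{itemize}
\end{lemma}

Fix a regular value $-a<0$ of $\rho$ with $-a>\min\rho$, and let $S_-=\{\rho\le-a\}$. For $0<\eta<\lambda_0\le\lambda_*$, let $S_{\eta,\lambda_0}$ be the set of $\xi$ such that the solution of Eq.~\eqref{eq:red} from $(\lambda_0,\xi)$ reaches $\lambda=\eta$ without leaving $S_-$.

\begin{lemma}\label{lem:flux}
If $\lambda_*$ is small enough, the area of $S_{\eta,\lambda_0}$ lies between $c(\eta/\lambda_0)^\kappa$ and $C(\eta/\lambda_0)^\kappa$.
\end{lemma}
\begin{proof}
For small $\lambda_*$ we have $d\rho/d\tau>0$ on $\{\rho=-a\}$, and $d\lambda/d\tau\le-a\lambda/2$ on $S_-$. So the backward solution from any point of $\{\eta\}\times S_-$ remains in $S_-$ and crosses the level $\lambda_0$ transversally. This defines a $C^1$ diffeomorphism from $S_-$ onto $S_{\eta,\lambda_0}$. Along each such solution, $\int\lambda\,d\tau\le2\lambda_*/a$.

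By Eq.~\eqref{eq:lap}, the divergence of Eq.~\eqref{eq:red} with respect to the measure $\lambda^{\kappa-1}d\lambda\,d\xi$ is
\[
\lambda^{1-\kappa}\partial_\lambda\big(\lambda^\kappa(\rho+\lambda e_1)\big)+\Delta\rho+\lambda\,\mathrm{div}\,e_2=\kappa\rho-\kappa\rho+O(\lambda)=O(\lambda).
\]
Its integral along these solutions is thus bounded. By Liouville's formula, the diffeomorphism preserves the flux $\lambda^\kappa|\rho+\lambda e_1|\,d\xi$ up to factors bounded above and below. Since $a/2\le|\rho+\lambda e_1|\le C$ on $S_-$, its Jacobian is $\Theta((\eta/\lambda_0)^\kappa)$.
\end{proof}

\subsection{The Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: a deep descent is slow.}
Consider a point of $\U$ whose shadow starts with $\lambda$ in a fixed compact subset of $(0,\lambda_*]$ and descends to $\lambda=\eta$ at time $t_\eta$. Eq.~\eqref{eq:red} gives $|\frac{d}{dt}\lambda^{-(N-2)}|\le C$, so $t_\eta\ge c\eta^{-(N-2)}$ for small $\eta$. By Lemma~\ref{lem:red}, $W(t_\eta)\to Z_{r-1}$ uniformly as $\eta\to0$. The loss is non-increasing and $\ell(Z_{r-1})>\ell(Z_r)+\varepsilon$. Hence $T>c\eta^{-(N-2)}$ for small $\eta$. It remains to show that such initializations have measure $\Omega(\eta^\kappa)$.

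\textbf{Step 2: part (I).}
Choose a small $\lambda_0$, and then a small $z_0>0$. Let
\[
\K_0=\{\lambda_0/2\le\lambda\le3\lambda_0,\ \norm{z-h(\lambda,\xi)}\le z_0\}\subset\U .
\]
The submersion $\pi$ maps the interior of $\K_0$ onto a set containing $[\lambda_0,2\lambda_0]\times S$. So the image under $\pi$ of the volume on $\K_0$ has a density bounded below on this compact set. Now integrate the lower bound of Lemma~\ref{lem:flux} over the starting levels in $[\lambda_0,2\lambda_0]$.

\textbf{Step 3: part (II).}
By Fatou's lemma we may condition on the singular values $\sigma_1,\dots,\sigma_r$. Then $W(0)$ is uniform on the compact manifold $\mathcal H$ of matrices with these singular values. It contains the family
\[
W_\xi=\sum_{i<r}\sigma_iu_iv_i^\top+\sigma_ruv^\top,\qquad\xi\in S .
\]
On this family Eq.~\eqref{eq:flow} decouples. The first $r-1$ coefficients converge to $s_1,\dots,s_{r-1}$, and the last term follows the rank-one flow with target $R$. For $\xi_-=(-u_r,v_r)$, the last term keeps its direction and decreases to zero. So at a late time $t_0$ we have $\phi_{t_0}W_{\xi_-}\in\U$, and its image under $\pi$ is $(\lambda_0,\xi_-)$ for some $\lambda_0\in(0,\lambda_*)$.

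For $W\in\mathcal H$ near $W_{\xi_-}$, the orbit of Eq.~\eqref{eq:red} through $\pi(\phi_{t_0}W)$ crosses the level $\lambda_0$ at a point $\Psi(W)\in S$ near $\xi_-$. The map $\Psi$ is $C^1$. By 3) in Lemma~\ref{lem:red}, $\xi\mapsto\Psi(W_\xi)$ is the transition map of the rank-one flow between the transversal levels $\lambda=\sigma_r^{1/N}$ and $\lambda=\lambda_0$. It is a local diffeomorphism, so $\Psi$ is a submersion at $W_{\xi_-}$. The image under $\Psi$ of the uniform measure therefore has a density bounded below near $\xi_-$.

We take $a\in(s_{r+1},s_r)$, a choice made before fixing $\lambda_*$. The only critical points of $\rho$ in $S_-$ are then its minima $\pm\xi_-$. Since $e_2=0$, the set $S_{\eta,\lambda_0}$ is obtained from $S_-$ by following $-\nabla\rho$ for times $\tau\ge c\log(\lambda_0/\eta)$. It thus shrinks to $\{\pm\xi_-\}$ as $\eta\to0$. By symmetry, half of its area lies near $\xi_-$. Lemma~\ref{lem:flux} shows that $\Psi(W(0))\in S_{\eta,\lambda_0}$ with probability $\Omega(\eta^\kappa)$.
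\end{proof}

\subsection{The Upper Bound}
After leaving the plateau, a trajectory may still pass near saddles of rank $r$. The next lemma shows that they do not affect the order of the tail.

\begin{lemma}\label{lem:after}
Fix $c_0,C_0>0$ and let $\mathcal L=\{W\in\M_r:\ell(W)\le\ell(Z_{r-1})-c_0\}$. There is a constant $C$ with the following property. Let $t\ge1$, and let $\mathcal A\subset\M_r$ be a measurable set such that $\phi_t(\mathcal A)\subset\mathcal L$ and the Jacobian of $\phi_t$ is at least $e^{-C_0t}$ on $\mathcal A$. Then $\vol\{W(0)\in\mathcal A:T>Ct\}\le Ce^{-t}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: three phases.}
The full-rank assumption gives $a>0$ such that $\max\{\norm{Rv},\norm{R^\top u}\}\ge2a$ on $S$. Both norms are at least $|\rho|$, so
\[
\norm{\nabla\rho}^2=\norm{Rv}^2+\norm{R^\top u}^2-2\rho^2\ge4a^2-\rho^2 .
\]
For small $\lambda_*$, Eq.~\eqref{eq:red} thus gives $d\rho/d\tau\ge a^2$ whenever $|\rho|\le a$. Until it reaches $\lambda_*$, a solution passes through at most three phases, in this order:
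\begin{itemize}
\item $\rho\le-a$, where $d\log\lambda/d\tau\le-a/2$;
\item $|\rho|\le a$, which lasts at most $2/a$ in $\tau$;
\item $\rho\ge a$, where $d\log\lambda/d\tau\ge a/2$.
\end{itemize}
Start from $(\lambda_0,\xi)$ with $\eta<\lambda_0<\lambda_*$ and $\xi\notin S_{\eta,\lambda_0}$. The first phase, if present, ends with $\lambda>\eta$. So the solution reaches $\lambda_*$ at a time
\begin{equation}\label{eq:exit}
t_{\rm exit}=\int\lambda^{-(N-2)}d\tau\le C\eta^{-(N-2)} .
\end{equation}

\textbf{Step 2: localization.}
By compactness it suffices to prove the bound near each point $W\in\G$. We may replace $W$ by any later point of its trajectory. If $\ell(W)<\ell(Z_{r-1})$, Lemma~\ref{lem:after} applies directly. So assume that the trajectory of $W$ converges to $Z_{r-1}$ and stays as close to it as we wish.

Its shadow then never reaches $|\lambda|=\lambda_*$, and the two approach each other exponentially. On the trajectory itself $|\dot\lambda|\le C\lambda^{N-1}$ by Eq.~\eqref{eq:pert} below, so $\lambda$ decays at most polynomially. The shadow must therefore have $\lambda>0$. Choose a small compact neighborhood $\mathcal V\subset\M_r$ of $W$ with $\pi(\mathcal V)\subset(0,\lambda_*)\times S$.

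\textbf{Step 3: leaving the plateau.}
As $\pi$ is a submersion, the image of the volume on $\mathcal V$ has a bounded density. Let $\mathcal A_t\subset\mathcal V$ be the set of points whose shadow has $t_{\rm exit}\le t$. Lemma~\ref{lem:flux} and Eq.~\eqref{eq:exit} give $\vol(\mathcal V\setminus\mathcal A_t)=O(t^{-\alpha})$.

At time $t_{\rm exit}$, the true solution has $\lambda\ge\lambda_*/2$, so its distance from $Z_{r-1}$ is at least $(\lambda_*/2)^N$. By 2) in Proposition~\ref{prop:base}, it lies from then on in $\mathcal L$, for a fixed $c_0>0$. The set $\mathcal L$ is compact, since $\ell$ is coercive and matrices of rank below $r$ have loss at least $\ell(Z_{r-1})$.

\textbf{Step 4: finishing.}
Before $t_{\rm exit}$, the divergence of the flow in the coordinates $(z,\lambda,\xi)$ is bounded, because the vector field is smooth across $\lambda=0$. At times $0$ and $t_{\rm exit}$, $\lambda$ is bounded below, so coordinate volume and $\vol$ are comparable. After $t_{\rm exit}$, the divergence is bounded by compactness of $\mathcal L$. Hence the Jacobian of $\phi_t$ on $\mathcal A_t$ is at least $e^{-C_0t}$ for $t\ge1$. By Lemma~\ref{lem:after},
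\[
\vol\{W(0)\in\mathcal V:T>Ct\}\le O(t^{-\alpha})+Ce^{-t}.\qedhere
\]
\end{proof}

\subsection{Some Examples}
\paragraph{Example 1.}
Let $d_y=1$ and $\Sigma=I$. Then $\Gamma$ consists of two equators, on which $\norm{H\zeta}=s_1$ and $g_\zeta(\tau)=\cosh(s_1\tau)$. With $\mathrm B$ the beta function and $|\mathbb S^k|$ the area of the unit $k$-sphere, Theorem~\ref{thm:exact} becomes
\[
\PP(T>t)\sim\frac{|\mathbb S^{d_x-2}|}{(d_x-1)|\mathbb S^{d_x-1}|}\Big(\frac1{s(0)}+\frac1{s_1}\Big)^{\frac{d_x-1}{N}}\bigg(\frac{\mathrm B(\frac{N-2}2,\frac12)}{s_1t}\bigg)^{\frac{d_x-1}{N-2}} .
\]

\paragraph{Example 2.}
Let the target have full rank and let every hidden width be at least $\min\{d_x,d_y\}$. Then $\kappa=|d_x-d_y|$. If $d_x=d_y+1$, a three-layer network with balanced Gaussian initialization already has infinite expected training time, however wide it is.

\paragraph{Example 3.}
The excluded case $\kappa=0$ is $d_x=d_y=r$. There the sign of $\det W(t)$ is conserved, so an open set of initializations cannot converge to the minimizer; see~\cite{rc} for this invariant. This known obstruction is the endpoint $\alpha=0$ of the formula. Each additional input or output dimension raises the exponent by $1/(N-2)$.

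\section{Conclusion}\label{sec:con}
The linear rates of~\cite{clz} hold along almost every trajectory, but they do not survive averaging over the initialization. With a one-neuron layer, the tail of the training time has exponent exactly $(d_x+d_y-2)/(N-2)$. No extension to wider balanced networks can give an exponent larger than $(d_x+d_y-2r)/(N-2)$. For $r\ge2$, we have not determined whether trajectories that first visit saddles above the last plateau can make the tail heavier still.

\appendix
\section{Previous Results}
\begin{thm}[{\cite[Theorem 5]{bah} and \cite[Lemma 3.3]{eft}}]\label{thm:conv}
If $\Sigma$ is invertible, the gradient flow exists for all $t\ge0$ and converges. Under balanced initialization, $W(t)$ has the same rank at all finite times.
\end{thm}

The next statement is Fenichel's theorem for a compact attracting manifold of equilibria. See~\cite[Theorem 9.1]{fen} and~\cite[Theorem 4.1]{hps}, and~\cite[Proposition 1]{ekr} for the submersion property.

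\begin{thm}\label{thm:fen}
Let $\mathcal C$ be a compact smooth manifold without boundary. Let $V_\nu$ be a smooth family of vector fields near $\{0\}\times\mathcal C$ in $\R^n\times\mathcal C$, with coordinates $(z,y)$. Suppose that $V_0$ vanishes on $\{z=0\}$, and that there the $z$-derivative of its $z$-component has only eigenvalues with negative real part. Fix $k\ge2$. There are $c,C>0$ and a neighborhood $\U$ of $\{z=0\}$ such that, for all small $\nu>0$:
\begin{itemize}
\item $V_\nu$ has an invariant $C^k$ graph $z=h(y)$, which contains every orbit that stays in $\U$ for all $t\in\R$;
\item there is a $C^1$ submersion $\pi:\U\to\mathcal C$ with $\pi(h(y),y)=y$, such that for $t\ge0$ the solution from $p=(z,y)\in\U$ is within $Ce^{-ct}\norm{z-h(y)}$ of the solution from $(h(\pi(p)),\pi(p))$.
\end{itemize}
\end{thm}

\section{Missing Proofs}
\subsection{Proof of Proposition~\ref{prop:base}}
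\begin{proof}
1) Let $W\in\M_k$ have singular values $\sigma_i=\lambda_i^N$, with $\lambda_i=0$ for $i>k$. In orthonormal bases of singular vectors of $W$, Eq.~\eqref{eq:flow} reads
\begin{equation}\label{eq:K}
\dot W_{ij}=K_{ij}E_{ij},\qquad K_{ij}=\sum_{l=1}^N\lambda_i^{2(N-l)}\lambda_j^{2(l-1)} .
\end{equation}
We have $K_{ij}>0$ exactly when $\min\{i,j\}\le k$, and these entries span the tangent space of $\M_k$. So the flow is a Riemannian gradient flow of $\ell$ on $\M_k$.

The substitution $W\mapsto W\Sigma^{1/2}$ preserves $\M_k$. It turns $\ell$ into half the squared distance to $Z\Sigma^{-1/2}$, plus a constant. The critical points are the truncations of the SVD~\cite{bh}. At the truncation with index set $I$, the Hessian has eigenvalues $1$ and $1\pm s_j/s_i$, for $i\in I$ and $j\in[d]\setminus I$. None is zero, and all are positive only for $I=[k]$. A nondegenerate critical point is a hyperbolic equilibrium with the same index for any metric.

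2) Consider the compact set of matrices of rank at most $r$ whose distance from $Z_{r-1}$ lies in $[\varrho/2,\varrho]$. For small $\varrho$ it contains no equilibrium. The vector field is continuous, so $\|\dot W\|_F\le C$ and $\dot\ell\le-c$ there. Crossing this set therefore lowers the loss by a fixed amount, while the initial loss is as close to $\ell(Z_{r-1})$ as we wish. A trajectory that never reaches distance $\varrho$ converges by Theorem~\ref{thm:conv}, and $Z_{r-1}$ is the only available limit.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:up}}
\begin{proof}
The top eigenvalue $s_1$ of $H$ is simple, the others are at most $s_2$, and the top component of $\xi$ has size $\delta/\sqrt2$. Fix a small $\gamma>0$. After a time $\tau_0\le C\Lambda$, the point $\psi_\tau\xi$ stays within $\gamma$ of $\pm(u_1,v_1)$, and $s_1-\gamma\le\rho\le s_1$.

The function $q=1/s$ satisfies $dq/d\tau=N(1-\rho q)$. Since $|\rho|\le s_1$, we get $0<q(\tau_0)\le e^{C\Lambda}$. Comparison with the equations for the constant values $\rho=s_1-\gamma$ and $\rho=s_1$ shows that $|q-1/s_1|=O(\gamma)$ after a further time $C\Lambda$. For $\gamma$ small in terms of $\varepsilon$, the accuracy is therefore reached at some $\tau\le C\Lambda$.

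As $g_\xi$ increases after $\theta$, Eq.~\eqref{eq:sol} gives $1/s(\tau)\le Dg_\xi(\tau)^{-N}+N\tau$. Since $0<\beta<1$,
\[
T\le\int_0^{C\Lambda}\big(D^\beta g_\xi^{-(N-2)}+(N\tau)^\beta\big)\,d\tau\le D^\beta\int_0^\infty g_\xi^{-(N-2)}+C\Lambda^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:asym}}
\begin{proof}
A generic $\zeta$ has a nonzero component for the eigenvalue $-s_1$. So $g_\zeta(-\theta)e^{-s_1\theta}$ has a positive limit, and so does $me^{s_1\theta}$. Also $\delta(\xi)=\delta(\zeta)e^{-s_1\theta}m$, which gives the claim for $\delta$ and shows $\Lambda=O(\theta)$.

On $[0,\theta]$ we have $g_\xi(\tau)\le C_\zeta e^{-s_1\tau}$, and $g_\xi(\tau)\to e^{-s_1\tau}$ for fixed $\tau$. By dominated convergence, for each fixed $M\ge0$,
\[
\frac1{s(0)}+N\int_0^{\theta-M}g_\xi^N\longrightarrow D_\infty .
\]
Taking $M=0$ gives the asymptotics of $\widetilde T$. It also gives $T\le\widetilde T+O(\theta^2)=(1+o(1))\widetilde T$.

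Conversely, Eq.~\eqref{eq:sol} gives $s(\theta+M)\le s(0)\,m^Ng_\zeta(M)^N\to0$. The loss at $\tau=\theta+M$ thus tends to $\ell(0)>\ell(Z_1)+\varepsilon$, so the accuracy has not yet been reached. Integrating $s^{-\beta}$ over $[\theta-M,\theta+M]$ yields
\[
T\ge(D_\infty-o(1))^\beta\,m^{-(N-2)}\int_{-M}^Mg_\zeta^{-(N-2)} .
\]
Let $M\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:red}}
\begin{proof}
\textbf{Step 1: smooth extension.}
We use the bases of Eq.~\eqref{eq:K}, in which $\tilde u,\tilde v$ are the $r$-th vectors and $\sigma_r=\lambda^N$ is a simple singular value. Differentiating $W\tilde v=\sigma_r\tilde u$ and $W^\top\tilde u=\sigma_r\tilde v$ gives $\dot\sigma_r=\dot W_{rr}$ and
\[
(\sigma_r^2-\sigma_i^2)\,\dot{\tilde u}_i=\sigma_r\dot W_{ir}+\sigma_i\dot W_{ri},\qquad i\ne r,
\]
where the last term is absent for $i>r$. Also $K_{ir}=K_{ri}=(\sigma_r^2-\sigma_i^2)/(\lambda^2-\lambda_i^2)$. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto the column and row spaces of $B$. We obtain
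\begin{equation}\label{eq:pert}
\begin{aligned}
\dot\lambda&=\lambda^{N-1}\tilde u^\top E\tilde v,\\
\dot{\tilde u}&=\lambda^{N-2}(I-\Pi_1-\tilde u\tilde u^\top)E\tilde v-\big((BB^\top)^{1/N}-\lambda^2I\big)^{-1}\big(BE^\top\tilde u+\lambda^N\Pi_1E\tilde v\big),
\end{aligned}
\end{equation}
with the inverse taken on the column space of $B$. The equation for $\tilde v$ is the transposed one.

These expressions are smooth across $\lambda=0$. So is $\dot W$, because $(WW^\top)^{j/N}=(BB^\top)^{j/N}+\lambda^{2j}\tilde u\tilde u^\top$ for $j\ge1$, and likewise for $W^\top W$. Hence $\dot B=\dot W-\frac d{dt}(\lambda^N\tilde u\tilde v^\top)$ is smooth. At $\lambda=0$ it is the induced flow on $\M_{r-1}$.

\textbf{Step 2: leading terms.}
Write $\langle z,\lambda^N\rangle$ for any expression $f_1z+\lambda^Nf_2$ with $f_1,f_2$ smooth in $(z,\lambda,\xi)$. Then $E=R+\langle z,\lambda^N\rangle$. Put $E^\perp=(I-\Pi_1)E(I-\Pi_2)$. Since $Z_{r-1}^\top R=0$ and $RZ_{r-1}^\top=0$, we have $E-E^\perp=\langle z,\lambda^N\rangle$.

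All the velocities in Step 1 are linear in $E$. If $E$ is replaced by $E^\perp$, the second term of $\dot{\tilde u}$ vanishes, and both $\dot W$ and $\frac d{dt}(\lambda^N\tilde u\tilde v^\top)$ become
\[
\lambda^{2N-2}\big(E^\perp\tilde v\tilde v^\top+\tilde u\tilde u^\top E^\perp+(N-2)\tilde u\tilde u^\top E^\perp\tilde v\tilde v^\top\big).
\]
Therefore $\dot B$, $\dot O_1$ and $\dot O_2$ are $\langle z,\lambda^N\rangle$, and
\begin{equation}\label{eq:normal}
\begin{aligned}
\dot z&=A_0z+O(\norm z^2+|\lambda|\norm z+|\lambda|^N),\\
\dot\lambda&=\lambda^{N-1}\big(\rho+\langle z,\lambda^N\rangle\big),\qquad
\dot\xi=\lambda^{N-2}\nabla\rho+\langle z,\lambda^N\rangle .
\end{aligned}
\end{equation}
Here $A_0$ is the linearization of the flow on $\M_{r-1}$ at its hyperbolic sink $Z_{r-1}$. For $r=1$ this proves 1) and 2) with $\pi$ the identity, and 3) follows from Eq.~\eqref{eq:pert}.

\textbf{Step 3: the graph and the shadows.}
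Put $\lambda=\nu\mu$. Let $\chi$ be a smooth function on $\R/8\mathbb Z$ with $\chi(\mu)=\mu$ on $[-2,2]$. In the equations for $(z,\mu,\xi)$, replace $\lambda$ on the right by $\nu\chi(\mu)$. The equation for $\mu$ then has the factor $\nu^{N-2}$. As $N\ge3$, this family satisfies the hypotheses of Theorem~\ref{thm:fen} with $\mathcal C=(\R/8\mathbb Z)\times S$. It agrees with our system for $|\lambda|\le2\nu$.

Fix a small $\nu$, take $k=N+2$, and let $\lambda_*\le\nu$. Shrink $\U$ so that a solution stays in $|\lambda|\le2\nu$ while its shadow is in $|\lambda|\le\lambda_*$. This proves 2).

The points with $z=0$ and $\lambda=0$ are equilibria, so $h(0,\xi)=0$. Suppose $h=\lambda^jh_j(\xi)+O(\lambda^{j+1})$ for some $1\le j<N$. On the graph, $\dot\lambda=O(\lambda^2)$ and $\dot\xi=O(\lambda)$, so
\[
\dot z=\partial_\lambda h\,\dot\lambda+\partial_\xi h\,\dot\xi=O(\lambda^{j+1}).
\]
But Eq.~\eqref{eq:normal} gives $\dot z=\lambda^jA_0h_j+O(\lambda^{j+1})$. Hence $h_j=0$. By induction $h=O(\lambda^N)$, and $h/\lambda^N$ is $C^1$ by Taylor's formula. Substituting $z=h$ in Eq.~\eqref{eq:normal} and dividing by $\lambda^{N-2}$ proves 1).

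\textbf{Step 4: whitened data.}
Let $\Sigma=I$ and $B=\sum_{i<r}\sigma_iu_iv_i^\top$. Then $O_1$ and $O_2$ are identities and $E$ is block diagonal. By Step 1, $B$ keeps this form, with $\dot\sigma_i=N\sigma_i^{2-2/N}(s_i-\sigma_i)$, and
\[
\dot\lambda=\lambda^{N-1}(\rho-\lambda^N),\qquad\dot\xi=\lambda^{N-2}\nabla\rho .
\]
The same decoupling holds for the periodic system. In particular $\{z=0\}$ is invariant, so $h=0$ and $e_2=0$.

For such $B$, the $(\mu,\xi)$-components of a solution and of its shadow solve the same equation on $\mathcal C$. That equation has Lipschitz constant $O(\nu)$, while the two solutions approach each other at the rate $e^{-ct}$, with $c$ independent of $\nu$. For small $\nu$ they must coincide. This proves 3).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:after}}
\begin{proof}
The set $\mathcal L$ is compact and forward invariant. So the Jacobian of $\phi_{t'}$ on $\mathcal A$ is at least $e^{-C_1t'}$ for all $t'\ge t$, with $C_1$ independent of $t$ and $\mathcal A$.

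Choose small disjoint open neighborhoods $\U_I\subset\M_r$ of the equilibria $Z_I$ with $|I|=r$, such that $\ell\le\ell(Z_r)+\varepsilon$ on $\U_{[r]}$. Let $I\ne[r]$. By hyperbolicity, a point whose trajectory stays in $\U_I$ for a time $x$ lies within $Ce^{-cx}$ of the local stable manifold of $Z_I$. That manifold has positive codimension, so these points have volume at most $Ce^{-cx}$.

By compactness, there is $\gamma>0$ with $\ell(W)-\ell(\phi_1W)\ge\gamma$ on $\mathcal L\setminus\bigcup_I\U_I$. Fix an integer $n>s_r^2/(2\gamma)$ and a number $M\ge3$. The total loss decrease inside $\mathcal L$ is less than $s_r^2/2$. So each trajectory from $\mathcal A$ loses less than $\gamma$ on one of the intervals $[M^jt,M^{j+1}t]$, $0\le j<n$. It then stays in a single $\U_I$ during $[M^jt,M^{j+1}t-1]$. If $T>M^nt$, then $I\ne[r]$. Pulling back by $\phi_{M^jt}$ and summing over $j$ and $I$, we get
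\[
\vol\{W(0)\in\mathcal A:T>M^nt\}\le C\sum_{j<n}\exp\big(C_1M^jt-c(M-1)M^jt\big).
\]
This is at most $Ce^{-t}$ once $c(M-1)\ge C_1+1$.
\end{proof}

\end{document}
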